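# Sequential Information Maximization under Correlated Noise: A Sharp Threshold for Greedy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy maximization of mutual information is routinely applied to tests whose errors are correlated, although its guarantees assume conditional independence. We study persistent noise that forms a pairwise Markov random field of degree $\Delta$ and interaction strength $\beta$, with every parameter allowed to depend on the hypothesis. The problem has a phase transition. If $(\Delta-1)\tanh\beta<1$, then repeatedly observing the most informative neighborhood collects, in $O(k\log n)$ tests, nearly all the information that the best adaptive policy collects in $k$ tests. Here $n$ is the number of hypotheses, and the bound does not depend on the number of tests or on any separability parameter. If $(\Delta-1)\tanh\beta>1$, then greedy selection with any fixed look-ahead can fail for $\sqrt n$ steps, and under a standard complexity assumption no efficient policy has polylogarithmic overhead. For ferromagnetic noise on a lattice, the guarantee holds at every temperature above the critical one.

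**Keywords:** Active learning, Information theory, Markov random fields, Phase transitions

## 1. Introduction

In sequential information maximization, a learner performs tests one after another in order to learn about a hidden hypothesis $Y$. The usual method is to choose the test with the largest mutual information with $Y$ under the current posterior. Chen, Hassani, Karbasi and Krause (2015) proved that this rule competes with the best adaptive policy even when noise is persistent, so that repeating a test reveals nothing new. Their overhead in the number of tests is of order $\log n/S_{\min}$, where $S_{\min}$ measures the separability of the noise channels.

Their theorem requires the tests to be independent given $Y$. However, the causes of persistent noise usually make it correlated as well. An annotator who mislabels one image tends to mislabel similar images, and a disturbance that biases one sensor also biases its neighbors. With correlated noise, a test can be useless alone and valuable together with others, and a myopic rule may never discover such combinations. We therefore ask how much correlation greedy selection can tolerate, and whether a more careful planner could tolerate more.

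**Our contribution** We answer both questions for pairwise Markov random fields of bounded degree, apart from the critical point itself. Our policy looks ahead over one neighborhood of the noise graph. On the empty graph it is the usual greedy policy.

We bound its overhead by $O(\chi^2\log n)$, where $\chi$ is the *susceptibility* of the noise (Definition 1). The susceptibility is bounded whenever $(\Delta-1)\tanh\beta<1$, which is the uniqueness condition for the Ising model on the $\Delta$-regular tree. Beyond this threshold, the noise can hide long parity relations among the tests. These defeat every fixed look-ahead and, conditionally, every efficient policy.

## 2. Related Work

**Conditionally Independent Tests.** For a set of tests chosen in advance, greedy selection is a $(1-1/e)$-approximation (Krause and Guestrin, 2005). The closest result to ours is the adaptive guarantee of Chen et al. (2015). We follow their outline, which is to show that if no single step is informative then no short policy is. Gan et al. (2021) give approximation guarantees for sequential hypothesis testing that depend on a separation between the outcome distributions.

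**Dependent Tests.** Golovin et al. (2010) and Chen et al. (2017) allow dependence through a finite root cause. Their bounds grow with the logarithm of the number of root causes, which for a random field can be linear in the number of tests. Krause and Guestrin (2009) plan optimally on chains with decomposable rewards, and show that exact planning on polytrees is intractable. Heydari et al. (2017) use correlation-aware selection rules to decide between two Markov networks, with asymptotic guarantees. Covert et al. (2023) find that greedy selection works well on real data, and note that the known guarantee needs specific distributional assumptions.

**Correlation Decay and Hellinger Distance.** The uniqueness threshold governs the complexity of approximate counting (Weitz, 2006; Sly, 2010; Galanis et al., 2016) and of certain identity testing problems (Blanca et al., 2023). We use Weitz's recursion and Sly's gadgets. Our hard instances can be simulated efficiently, so their difficulty lies in choosing the tests. We also use the sequential subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024). Daskalakis and Pan (2017) localize Hellinger distance in fully observed Bayesian networks. We need to localize it for an adaptively chosen part of a field, with a bound proportional to the size of that part.

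## 3. Preliminaries

Logarithms are natural. We write $d^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. This quantity is jointly convex, subadditive over products, and does not increase under marginalization. It satisfies $d^2\le \mathrm{KL}$ and $d^2/2\le\mathrm{TV}\le d$.

### 3.1. Basic Model

The hypothesis $Y$ takes $n\ge2$ values and has a known prior. The tests $X_1,\dots,X_m$ have finite alphabets and unit cost. They are the vertices of a graph $G$ of maximum degree at most $\Delta$. Let $N(u)$ be the set of neighbors of $u$, and let $B_u=N(u)\cup\{u\}$. A *field* on $G$ is a distribution

$$\mu(x)\propto\prod_u\lambda_u(x_u)\,\exp\Big(\sum_{uv\in G}J_{uv}(x_u,x_v)\Big).\tag{1}$$

The vertex weights $\lambda_u$ are nonnegative and not identically zero. A real-valued interaction $J$ has *strength* at most $\beta$ if

$$|J(a,b)-J(a',b)-J(a,b')+J(a',b')|\le4\beta\quad\text{for all }a,a',b,b'.$$

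For example, the Ising interaction $\pm\beta ab$ on $\{\pm1\}$ has strength $\beta$.

A *noise class* $\mathcal C$ specifies, for each edge, a convex set of interactions of strength at most $\beta$. It contains all fields with these interactions and arbitrary vertex weights. **We assume that for every $y$, the law $P^y$ of $X$ given $Y=y$ is a known field in $\mathcal C$.**

*Pinning* a test means replacing its vertex weight by a point mass. The class is closed under pinning, so our assumption also holds for every posterior.

**Example 1** *In noisy generalized binary search, $X_e=D_e(Y)N_e$, where $D_e(Y)\in\{\pm1\}$ is the true label and $N_e=-1$ marks an error. Let $N$ be an Ising model on a similarity graph, independent of $Y$, so that errors occur in clusters. Then each $P^y$ is a field of the same strength.*

### 3.2. Policies

A policy $\pi$ of length $k$ adaptively performs at most $k$ distinct tests. We write $\mathbb I(\pi;Y)$ for the mutual information between its transcript and $Y$, and $\pi_{\mathsf{OPT}[k]}$ for a maximizer, which can be taken deterministic.

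The policy $\pi_{\mathsf{Greedy}[T]}$ runs for $T$ rounds. After history $\psi$, it selects

$$u\in\operatorname*{argmax}_{v\in[m]}\ \mathbb I(X_{B_v};Y\mid\psi)\tag{2}$$

and performs the unobserved tests in $B_u$. It uses at most $(\Delta+1)T$ tests.

Some look-ahead is needed as soon as there is an edge. If $Y=\pm1$ and $P^y(x_1,x_2)\propto e^{\beta yx_1x_2}$, then the pair is informative although neither test is.

### 3.3. Susceptibility of the Noise

Summing (1) over all tests other than $e$ and $u$ gives

$$\mu(X_e=a,X_u=b)\propto\lambda_e(a)\lambda_u(b)\exp\big(J^\mu_{eu}(a,b)\big).$$

The *effective interaction* $J^\mu_{eu}$ is finite and does not depend on $\lambda_e$ or $\lambda_u$.

**Definition 1 (Susceptibility)** *For $e\ne u$, let $\kappa(e,u)$ be the supremum over $\mu\in\mathcal C$ of the strength of $J^\mu_{eu}$. Let $\kappa(e,e)=1$. The susceptibility of $\mathcal C$ is*

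$$\chi=\max_e\sum_u\kappa(e,u).$$

The matrix $\kappa$ is symmetric, and $\chi=1$ for independent noise.

## 4. Main Results

**Theorem 2** *There is a constant $K$, depending only on $\Delta$ and $\beta$, such that for all $k,T\ge1$ and $\delta\in(0,1]$,*

$$\mathbb I(\pi_{\mathsf{Greedy}[T]};Y)\ge\big(\mathbb I(\pi_{\mathsf{OPT}[k]};Y)-\delta\big)\left(1-\exp\Big(-\frac{T}{K\chi^2k\log(n/\delta)}\Big)\right).\tag{3}$$

*Moreover, consider any decision problem about $Y$ with loss in $[0,1]$. The Bayes risk after $\pi_{\mathsf{Greedy}[T]}$ exceeds that of the best length-$k$ policy for the problem by at most $\sqrt{K\chi^2k\,\mathbb H(Y)/T}$.*

The proof is in Section 5. The next result, proved in Appendix B, bounds $\chi$ independently of the number of tests.

**Proposition 3**

*(a) If $(\Delta-1)\tanh\beta<1$, then for all graphs and alphabets,*

$$\chi\le1+\frac{\beta\Delta}{1-(\Delta-1)\tanh\beta}.$$

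*(b) Let $G$ be a finite subgraph of $\mathbb Z^D$, with $\pm1$ tests and interactions $j\,ab$, $j\in[0,\beta]$. If $\beta$ is below the critical inverse temperature of $\mathbb Z^D$, then $\chi$ is bounded in terms of $D$ and $\beta$.*

The condition in (a) cannot be relaxed beyond the critical point, as we prove in Appendix C.

**Theorem 4** *Fix $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$.*

*(a) For every $r\ge\Delta+1$ there are $k=O(r\log r)$ and instances with arbitrarily large $n$ on which $\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\ge1/2$, while rule (2) gains $o(1)$ from its first $\sqrt n$ tests. The same holds for the rule that repeatedly observes the most informative set of at most $r$ tests.*

*(b) Fix $c\in(0,1)$ and $\alpha>0$. Suppose a randomized polynomial-time policy gains information at least $\alpha$ from $k\,2^{(\log m)^c}$ tests whenever $\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\ge1/2$. Then NP has randomized quasi-polynomial-time algorithms. This holds even for Ising models with $n\le m$ in which only the vertex weights depend on $Y$.*

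**Discussion.** First, on the empty graph (3) is the bound of Chen et al. (2015) with $1/S_{\min}$ replaced by an absolute constant. They asked which combination of $S_{\min}$ and $\log n$ is necessary. Separability is not needed at all, while their Appendix C shows that the factor $\log n$ is needed up to $\log\log n$.

Second, in the regime of Proposition 3(a), with $\Delta$, $\beta$ and the alphabet size fixed, the policy can be implemented in polynomial time. Truncating the recursion of Appendix B at logarithmic depth gives all conditional probabilities, and hence the scores in (2), to inverse-polynomial accuracy. An additive error $\eta$ in the maximization only adds $\eta K\chi^2k\log(n/\delta)$ to the subtracted $\delta$ in (3). The threshold therefore applies to efficient policies in general.

Third, two cases remain open: the critical point $(\Delta-1)\tanh\beta=1$, and whether single-test selection suffices up to the threshold when the interactions do not depend on $Y$.

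## 5. Proofs

We write $\lesssim$ and $\asymp$ for bounds up to factors that depend only on $\Delta$ and $\beta$. The key lemma says that if no neighborhood is informative, then any short policy can be simulated without knowing $Y$.

**Lemma 5** *Let $g=\max_u\mathbb I(X_{B_u};Y)$. Let $\pi$ be a deterministic policy of length $k$, with transcript law $P^y_\pi$ given $Y=y$. There is a distribution $Q$ on transcripts such that*

$$\mathbb E_Y\,d^2(P^Y_\pi,Q)\lesssim\chi^2kg.$$

We convert this into information by a standard comparison of divergences (cf. Birgé and Massart, 1998), proved in Appendix A.

**Lemma 6** *If $Z$ has law $R^y$ given $Y=y$, then for every distribution $Q$ and every $\delta\in(0,1]$,*

$$\mathbb I(Z;Y)\le20\log(n/\delta)\,\mathbb E_Y\,d^2(R^Y,Q)+\delta.$$

**Proof** [Proof of Theorem 2] Let $\Psi_t$ be the greedy history after $t$ rounds, let $I_t=\mathbb I(\Psi_t;Y)$, and let $g(\psi)$ be the maximum in (2). Then $I_{t+1}-I_t=\mathbb E\,g(\Psi_t)$.

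Put $\pi=\pi_{\mathsf{OPT}[k]}$ and $A=K\chi^2k\log(n/\delta)$, with $K\ge2$ large enough. Applying Lemmas 5 and 6 to each posterior gives

$$\mathbb I(\pi;Y)\le I_t+\mathbb I(\pi;Y\mid\Psi_t)\le I_t+\delta+A(I_{t+1}-I_t).$$

Thus $x_t=\mathbb I(\pi;Y)-\delta-I_t$ satisfies $x_{t+1}\le(1-1/A)x_t$. This proves (3) when $x_0\ge0$. Otherwise (3) is trivial.

For the second claim, let $\pi$ be optimal for the decision problem. Since $I_T\le\mathbb H(Y)$, some $t<T$ has $\mathbb E\,g(\Psi_t)\le\mathbb H(Y)/T$. Given $\Psi_t$, draw a transcript from the distribution $Q$ that Lemma 5 provides for the posterior, and decide as $\pi$ would on that transcript. The excess risk is at most the expected total variation distance between the true and simulated transcripts. The claim follows from $\mathrm{TV}\le d$ and Jensen's inequality. ■

### 5.1. Proof of Lemma 5

Discard hypotheses of prior probability zero. Write $P^y_A$ and $P_A$ for the conditional and unconditional laws of $X_A$, and put $q_u=P_{\{u\}}$.

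Terms depending on one variable can be moved from an interaction into the vertex weights. We may therefore replace the interaction $J^y_{uv}(a,b)$ of $P^y$ by

$$\mathbb E_{a'\sim q_u,\,b'\sim q_v}\big[J^y_{uv}(a,b)-J^y_{uv}(a',b)-J^y_{uv}(a,b')+J^y_{uv}(a',b')\big].$$

Now $|J^y_{uv}|\le4\beta$, and $J^y_{uv}$ has mean zero in each argument under the corresponding $q$. The replacement is linear, so convex combinations of the new interactions still define fields in $\mathcal C$.

We use two elementary facts. For any field with $|J|\le4\beta$ and any set $A$ of at most $\Delta+1$ vertices,

$$\mu(x_A)\asymp\prod_{u\in A}\frac{\lambda_u(x_u)}{\|\lambda_u\|_1}\asymp\prod_{u\in A}\mu(x_u).\tag{4}$$

Indeed, deleting the edges that meet $A$ changes each weight in (1) by a factor of at most $e^{4\beta\Delta|A|}$. Also, since $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$ pointwise,

$$\mathbb E_\mu f^2\le2\,\mathbb E_\nu f^2+2\|f\|_\infty^2\,d^2(\mu,\nu).\tag{5}$$

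The proof has three steps.

**Step 1: The local parameters vary little with the hypothesis.** For an assignment $z$ to $N(u)$, let $F^y_u(a,z)=\sum_{w\in N(u)}J^y_{uw}(a,z_w)$. By (1), $P^y_{B_u}(a,z)$ is the product of the vertex weight at $a$, the factor $e^{F^y_u(a,z)}$, and a function of $z$. We may thus scale the vertex weights so that

$$\lambda^y_u(a)=\sum_zP^y_{B_u}(a,z)\,e^{-F^y_u(a,z)}\asymp P^y_u(a).\tag{6}$$

Fix two hypotheses $y,y'$ and define

$$D_{uv}=J^y_{uv}-J^{y'}_{uv},\qquad\varepsilon_u=d^2(P^y_{B_u},P_{B_u})+d^2(P^{y'}_{B_u},P_{B_u}).$$

If $y,y'$ are drawn from the prior, then $\mathbb E\,\varepsilon_u\le2g$, because $d^2\le\mathrm{KL}$.

**Lemma 7** *For every $u$ and every $v\in N(u)$,*

$$\mathbb E_{q_u\otimes q_v}D_{uv}^2\lesssim\varepsilon_u\qquad\text{and}\qquad\Big\|\sqrt{\lambda_u^y}-\sqrt{\lambda_u^{y'}}\Big\|_2^2\lesssim\varepsilon_u.$$

**Proof** Let $p=P^y_{B_u}$, $p'=P^{y'}_{B_u}$ and $q=\bigotimes_{w\in B_u}q_w$. Call a configuration $\omega$ in the support of $q$ *good* if both $P^y_w(\omega_w)$ and $P^{y'}_w(\omega_w)$ are at least $q_w(\omega_w)/4$ for every $w\in B_u$.

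If $P^y_w(a)<q_w(a)/4$, then $q_w(a)\le4\big(\sqrt{q_w(a)}-\sqrt{P^y_w(a)}\big)^2$. Hence the configurations that are not good have $q$-probability at most $4(\Delta+1)\varepsilon_u$.

On good configurations, (4) gives $p/q\gtrsim1$ and $p'/q\gtrsim1$. There $\ell=\log(p/p')$ satisfies $\ell^2\lesssim(\sqrt{p/q}-\sqrt{p'/q})^2$, and so

$$\mathbb E_q[\ell^2\mathbf 1_{\rm good}]\lesssim d^2(p,p')\le2\varepsilon_u.$$

Draw $(a,b,z)\sim q$, where $a$ and $b$ are the values at $u$ and $v$. Draw $a'\sim q_u$ and $b'\sim q_v$ independently, and consider

$$W=D_{uv}(a,b)-D_{uv}(a',b)-D_{uv}(a,b')+D_{uv}(a',b').$$

If all four configurations are good, the factorization above (6) gives

$$W=\ell(a,b,z)-\ell(a',b,z)-\ell(a,b',z)+\ell(a',b',z).$$

Otherwise we use $|W|\le8\beta$. Each of the four configurations has law $q$, so $\mathbb EW^2\lesssim\varepsilon_u$. Centering gives $\mathbb E[W\mid a,b]=D_{uv}(a,b)$, and Jensen's inequality proves the first bound.

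For the second, (6) and the triangle inequality in $\ell_2$ give

$$\Big\|\sqrt{\lambda_u^y}-\sqrt{\lambda_u^{y'}}\Big\|_2^2\le\Big\|\sqrt p\,e^{-F_u^y/2}-\sqrt{p'}\,e^{-F_u^{y'}/2}\Big\|_2^2\lesssim d^2(p,p')+\sum_{w\in N(u)}\mathbb E_pD_{uw}^2.$$

By (4), (5) and the first bound, $\mathbb E_pD_{uw}^2\lesssim\mathbb E_{P^y_u\otimes P^y_w}D_{uw}^2\lesssim\varepsilon_u$. ■

**Step 2: Predictions remain close after pinning.** For a partial assignment $\psi$, let $P^{y,\psi}$ be $P^y$ pinned at $\psi$. This is the conditional law when $P^y(\psi)>0$, and it is well defined in every case. Put

$$\varphi_{wu}(b)=\mathbb E_{a\sim q_u}D_{wu}(b,a)^2.$$

**Lemma 8** *For every $\psi$ and every $e\notin\operatorname{dom}\psi$,*

$$d^2(P_e^{y,\psi},P_e^{y',\psi})\lesssim\chi\sum_u\kappa(e,u)\Big(\varepsilon_u+\sum_{w\in N(u)\cap\operatorname{dom}\psi}\varphi_{wu}(\psi_w)\Big).$$

**Proof** We first claim that if $\mu\in\mathcal C$, $|A|\le2$ and $f=f(X_A)$, then

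$$\operatorname{Var}_\mu\big(\mathbb E_\mu[f\mid X_e]\big)^{1/2}\lesssim\kappa_A\,(\mathbb E_\mu f^2)^{1/2},\qquad\kappa_A=\sum_{u\in A}\kappa(e,u).\tag{7}$$

This is trivial if $\kappa_A\ge1$, which includes the case $e\in A$. Otherwise, change the value of one $u\in A$ with the rest of $A$ pinned. The logarithm of the ratio of the two conditional laws of $X_e$ has oscillation at most $4\kappa(e,u)$. Both laws sum to one, so this logarithm is at most $4\kappa(e,u)$ in absolute value. Hence $\mu(x_e,x_A)/(\mu(x_e)\mu(x_A))$ lies in $[e^{-4\kappa_A},e^{4\kappa_A}]$. It follows that $|\mathbb E[f\mid X_e]-\mathbb Ef|\le(e^{4\kappa_A}-1)\,\mathbb E|f|$, which proves (7).

For $t\in[0,1]$, let $\mu_t\in\mathcal C$ be the field pinned at $\psi$ with

$$J^t=tJ^y+(1-t)J^{y'},\qquad\sqrt{\lambda^t_u}=t\sqrt{\lambda^y_u}+(1-t)\sqrt{\lambda^{y'}_u}$$

at unpinned vertices. This path is continuous, and its support is constant on $(0,1)$. The logarithmic derivative of its unnormalized weight is

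$$S=\sum_{u\notin\operatorname{dom}\psi}s_u(X_u)+\sum_{uw\in G}D_{uw}(X_u,X_w),\qquad s_u=\frac{2\big(\sqrt{\lambda_u^y}-\sqrt{\lambda_u^{y'}}\big)}{\sqrt{\lambda_u^t}}.$$

By (6), $\|\lambda^t_u\|_1\asymp1$ and $\lambda^t_u\lesssim P^y_u+P^{y'}_u$. Thus (4), (5) and Lemma 7 give the following bounds under $\mu_t$.

- If $u$ is unpinned, then $\mathbb E s_u^2\lesssim\varepsilon_u$.
- If $u$ and $w$ are both unpinned, then $\mathbb ED_{uw}^2\lesssim\min(\varepsilon_u,\varepsilon_w)$.
- If only $w$ is pinned, then $\mathbb ED_{uw}^2\lesssim\varepsilon_u+\varphi_{wu}(\psi_w)$, and the term depends only on $X_u$.

Edges with both ends pinned contribute constants. Applying (7) to each term,

$$\Big\|\partial_t\sqrt{\mu_t(X_e=\cdot)}\Big\|_2=\tfrac12\operatorname{Var}\big(\mathbb E[S\mid X_e]\big)^{1/2}\lesssim\sum_u\kappa(e,u)\Big(\sqrt{\varepsilon_u}+\sum_{w\in N(u)\cap\operatorname{dom}\psi}\sqrt{\varphi_{wu}(\psi_w)}\Big).$$

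Integrate over $t$ and apply Cauchy–Schwarz with weights $\kappa(e,\cdot)$. ■

**Step 3: Simulating the policy.** We use the following known inequality (Jayram, 2009; Foster et al., 2024). Appendix A contains a short proof.

**Lemma 9** *Let $P$ and $Q$ be laws of root-to-leaf paths in a finite tree, given by transition kernels. Then*

$$d^2(P,Q)\le10\,\mathbb E_Q\sum_{\psi}d^2\big(P(\cdot\mid\psi),Q(\cdot\mid\psi)\big),$$

*where the sum is over the internal nodes on the path.*

Define $Q$ by answering test $e$ after history $\psi$ with a draw from $\mathbb E_YP_e^{Y,\psi}$. Here $Y$ always has its *prior* law. By (4),

$$Q(\cdot\mid\psi)\lesssim\mathbb E_YP^Y_e=q_e.\tag{8}$$

Let $(e_i,x_i)_{i\le k}$ be a transcript drawn from $Q$, and let $\bar\varphi$ be the average of $\varphi$ over independent $y,y'$ from the prior. Lemma 9, convexity of $d^2$ and Lemma 8 give

$$\mathbb E_Yd^2(P_\pi^Y,Q)\lesssim\chi\,\mathbb E_Q\sum_i\sum_u\kappa(e_i,u)\Big(g+\sum_{j<i:\ u\in N(e_j)}\bar\varphi_{e_ju}(x_j)\Big).$$

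The average over $y,y'$ passes inside $\mathbb E_Q$ because $Q$ does not depend on them.

The terms containing $g$ contribute at most $\chi^2kg$. For the others, the $e_i$ are distinct and $\kappa$ is symmetric, so $\sum_i\kappa(e_i,u)\le\chi$ for each $u$. They therefore contribute at most

$$\chi^2\,\mathbb E_Q\sum_j\sum_{u\in N(e_j)}\bar\varphi_{e_ju}(x_j).$$

Condition on the history before step $j$, which determines $w=e_j$. By (8) and Lemma 7, the conditional mean of $\bar\varphi_{wu}(x_j)$ is $\lesssim\mathbb E_{q_w}\bar\varphi_{wu}\lesssim g$. This contribution is thus also $\lesssim\chi^2kg$, and Lemma 5 follows. ■

## References

M. Aizenman, D. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 1987.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

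L. Birgé and P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. In *COLT*, 2023.

J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *JCSS*, 2016.

Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? In *COLT*, 2015.

Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. In *AISTATS*, 2017.

I. Covert, W. Qiu, M. Lu, N. Kim, N. White, and S.-I. Lee. Learning to maximize mutual information for dynamic feature selection. In *ICML*, 2023.

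C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017.

J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 2023.

D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 2016.

K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. In *NeurIPS*, 2021.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

J. Heydari, A. Tajer, and H. V. Poor. Active sampling for the quickest detection of Markov networks. arXiv:1711.04268, 2017.

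T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.

M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.

A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005.

A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

C. Nair and P. Tetali. The correlation decay (CD) tree and strong spatial mixing in multi-spin systems. Preprint, 2007.

D. Randall and D. Wilson. Sampling spin configurations of an Ising system. In *SODA*, 1999.

A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

A. Urquhart. Hard examples for resolution. *J. ACM*, 1987.

D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

## Appendix A. Supplemental Proofs

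**Proof** [Proof of Lemma 6] For $s\ge0$,

$$2s^2\log s-s^2+1\le\big(3+2\max\{\log s,0\}\big)(s-1)^2.$$

For $s\le1$, this follows from $\log s\le s-1$. For $s\ge1$, write $s^2=(s-1)^2+(2s-1)$ in the first term and apply the same bound to the second part.

Let $p_y>0$ be the prior, let $R=\mathbb E_YR^Y$, and let $v_y=d^2(R^y,R)\le2$. Since $R^y\le R/p_y$, the inequality with $s^2=R^y/R$ gives $\mathrm{KL}(R^y\|R)\le(3+\log(1/p_y))v_y$. Also $\log(1/p_y)\le\log(2n/\delta)+\delta/(2np_y)-1$. Hence

$$\mathbb I(Z;Y)\le\big(2+\log(2n/\delta)\big)\,\mathbb Ev_Y+\delta\le5\log(n/\delta)\,\mathbb Ev_Y+\delta.$$

The triangle inequality and convexity give $\mathbb Ev_Y\le4\,\mathbb E\,d^2(R^Y,Q)$. ■

**Proof** [Proof of Lemma 9] Stop each path at the first node with $P(\psi)>4Q(\psi)$, if there is one. Let $s_\psi$ be the squared distance between the kernels at $\psi$. The sum of $\sqrt{PQ}$ over the children of $\psi$ equals $\sqrt{P(\psi)Q(\psi)}\,(1-s_\psi/2)$. By telescoping, the stopped laws have squared distance

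$$\sum_\psi\sqrt{P(\psi)Q(\psi)}\,s_\psi\le2\sum_\psi Q(\psi)s_\psi,$$

with both sums over the internal nodes of the stopped tree. The leaves below a stopping node $\psi$ contribute at most $P(\psi)+Q(\psi)\le5\big(\sqrt{P(\psi)}-\sqrt{Q(\psi)}\big)^2$ to the full squared distance. Removing the stopping rule therefore costs a factor of at most 5. ■

## Appendix B. Proof of Proposition 3

**(a)** We use the recursion of Weitz (2006), in the form for larger alphabets due to Nair and Tetali (2007). By continuity, assume that all vertex weights are positive. Let $\theta=\tanh\beta$, and let

$$h(\nu,\nu')=\max_{a,a'}\log\frac{\nu(a)\nu'(a')}{\nu(a')\nu'(a)}$$

be Hilbert's projective metric. Birkhoff's theorem (1957) states that if $J$ has strength at most $\beta$, then multiplication by the matrix $(e^{J(a,b)})$ contracts $h$ by a factor $\theta$.

We claim that two fields with the same interactions and vertex weights $\lambda,\lambda'$ satisfy

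$$h(\mu_e,\mu'_e)\le\sum_{\gamma}\theta^{|\gamma|}\,h\big(\lambda_{\operatorname{end}\gamma},\lambda'_{\operatorname{end}\gamma}\big).\tag{9}$$

The sum is over self-avoiding paths from $e$, including the path of length zero.

We induct on the number of vertices. Let $w_1,\dots,w_r$ be the neighbors of $e$. Let $Z(a_1,\dots,a_r)$ be the partition function on $G-e$ after the weight of each $w_i$ is multiplied by $e^{J_{ew_i}(a_i,\cdot)}$. Changing the arguments one at a time gives

$$\frac{\mu_e(a)}{\mu_e(a')}=\frac{\lambda_e(a)}{\lambda_e(a')}\frac{Z(a,\dots,a)}{Z(a',\dots,a')}=\frac{\lambda_e(a)}{\lambda_e(a')}\prod_i\frac{\sum_be^{J_{ew_i}(a,b)}\nu_i(b)}{\sum_be^{J_{ew_i}(a',b)}\nu_i(b)}.$$

Here $\nu_i$ is the marginal of $w_i$ in a field on $G-e$ with modified vertex weights. The same modifications are made for $\mu'$, so the distances between vertex weights are unchanged. By Birkhoff's theorem, the logarithm of the $i$th factor differs between the two fields by at most $\theta\,h(\nu_i,\nu'_i)$. The induction hypothesis on $G-e$ now gives (9).

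Pinning $u$ to two different values gives two fields on $G-u$. Their weights differ only on $N(u)$, by at most $4\beta$ in the metric $h$. Thus (9) gives $\kappa(e,u)\le\beta\sum_{\gamma:e\to u}\theta^{|\gamma|-1}$. At most $\Delta(\Delta-1)^{j-1}$ paths of length $j$ start at $e$, and summing over $j$ proves (a).

**(b)** Ding et al. (2023) prove that in a ferromagnetic Ising model with arbitrary external fields, $\operatorname{Cov}(X_e,X_u)$ is at most its value at zero field. By Griffiths' inequality, that value is at most the zero-field correlation $\langle X_eX_u\rangle_\beta$ on $\mathbb Z^D$.

The effective interaction is $j\,ab$ plus one-variable terms, with $j\ge0$ by the FKG inequality. Also $j\le\beta\Delta$, since the neighbors of $e$ can move its log-odds by at most $4\beta\Delta$. Choose $\lambda_e,\lambda_u$ to cancel the one-variable terms. The covariance is then $\tanh j$, so $\kappa(e,u)\lesssim\langle X_eX_u\rangle_\beta$. These correlations are summable below the critical point (Aizenman et al., 1987). ■

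## Appendix C. Examples where the threshold is necessary

### C.1. The construction strategy

Beyond the threshold, a large piece of an Ising model can store a random bit in its overall magnetization. We connect such pieces so that their bits obey parity checks on three variables. Checks placed on an expander, as in the hard formulas of Urquhart (1987), combine into one long parity that has no short informative consequence. Learning about $Y$ then requires finding a low-weight vector in a coset of a linear code.

Decrease $\beta$ slightly, if necessary, so that $e^{2\beta}$ is rational and $(\Delta-1)\tanh\beta>1$ still holds. Constants in this appendix may depend on $\Delta$ and $\beta$.

### C.2. Embedding parity checks in the noise

We use the following published gadget (Sly, 2010; Galanis et al., 2016; Cai et al., 2016).

**Lemma 10** *There are $\rho>0$ and a randomized algorithm that, given $t$ and $\eta$, runs in time $\operatorname{poly}(t/\eta)$ and outputs a graph $H$ of maximum degree $\Delta$ with $t$ terminals of degree at most $\Delta-1$. With probability at least $3/4$, the following holds under the zero-field Ising measure $\nu$ on $H$ with coupling $\beta$. The law of the terminals is pointwise within a factor $1\pm\eta$ of $\frac12(Q^++Q^-)$, where $Q^\pm$ makes them independent with mean $\pm\rho$.*

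These papers state the result for antiferromagnetic models on bipartite graphs, conditionally on a phase. To obtain this form, flip one side, keep the terminals of the other side, and average over the global spin flip.

Attach a pendant spin to each terminal with coupling $\beta$, and use these as the terminals instead. This replaces $\rho$ by $\rho\tanh\beta$ and gives terminals of degree one.

A *parity system* has variables $s_1,\dots,s_M\in\{\pm1\}$ and checks $s_is_js_l=b(y)$, each on three distinct variables. We require it to be solvable for every $y$.

**Lemma 11** *Given a parity system, $T$ and $\eta$, one can construct in randomized polynomial time in the system size, $T$ and $1/\eta$ an Ising instance of degree at most $\Delta$ and strength at most $\beta$, in which only the vertex weights depend on $y$. Each test has a scope of at most two variables. With probability at least $3/4$, there is an ideal model with the following properties.*

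1. *It draws a uniform solution $s$ for $Y$, and then draws the tests given $s$ alone. The law of any set of tests depends only on the variables in their scopes.*
2. *Each variable $s_i$ has $T$ tests that are independent given $s$ and have mean $\rho s_i$.*
3. *For every $y$ and every policy of length $T$, the real and ideal transcripts are within total variation $\eta$.*
4. *It can be sampled within total variation $\eta$ in polynomial time.*

**Proof** It suffices to obtain errors $O(\eta)$. Take one copy of $H$ for each variable, with accuracy $\eta/M$.

*Connectors.* Consider a check with right-hand side $b=b(y)$. A connector uses three fresh terminals $\tau_1,\tau_2,\tau_3$, one from each gadget in the check, and two new spins $p,q$. Given signs $\sigma_1,\sigma_2,\sigma_3$, put $u_i=\sigma_i\tau_i$. The connector adds to the log-weight

$$p\big(\beta(u_1+u_2)+\gamma u_3-hb\big)+q\big(\beta(u_1-u_2)-hb\big)+fbu_1,$$

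where $0<\gamma\le h$ are small and $e^{2f}=\cosh(2\beta+h)/\cosh(2\beta-h)$. These five spins have degree at most three, and $b$ appears only in vertex weights. We have

$$\cosh\big(\beta(u_1+u_2)-hb\big)\cosh\big(\beta(u_1-u_2)-hb\big)=\cosh h\,\cosh(2\beta-hbu_1),$$

and multiplying by $e^{fbu_1}$ makes this constant. Summing out $p$ and $q$ therefore leaves a weight proportional to

$$1+\epsilon\xi,\qquad\epsilon=\tanh\gamma,\qquad\xi=u_3\tanh\big(\beta(u_1+u_2)-hb\big).$$

The function $\xi$ is a linear combination of $u_3$, $u_1u_3$, $u_2u_3$ and $u_1u_2u_3$. The last coefficient is $b\,c_h$, where

$$c_h=\tfrac14\big[2\tanh h-\tanh(2\beta+h)+\tanh(2\beta-h)\big]=\tfrac h2\tanh^2(2\beta)+O(h^3).$$

For each check, use $R$ connectors for each of the four sign patterns with $\sigma_1\sigma_2\sigma_3=1$. Let $N$ be the total number of connectors.

Choose a small $h=\Theta(\eta/T)$. Then fix the product $R\epsilon$ so that $A:=4R\epsilon c_h\rho^3\ge M+\log(1/\eta)$. Finally take $\epsilon$ small enough that $N\epsilon^2\le\eta^2$. Let $t\ge N+T$ be odd, with $e^{-\rho^2t/2}\le\eta/M$. All sizes are polynomial, and all weights can be taken rational.

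*The law of the terminals.* Let $Q^s=\bigotimes_iQ^{s_i}$. By Lemma 10, the terminal law is within $O(\eta)$ in total variation of the $\tau$-marginal of

$$\tilde\mu(s,\tau)\propto Q^s(\tau)\prod_{j\le N}(1+\epsilon\xi_j).$$

Under $Q^s$ the $\xi_j$ are independent. Summing their means over the four sign patterns cancels every term except the cubic one. Hence

$$\tilde\mu(s)\propto\prod_j\big(1+\epsilon\,\mathbb E_{Q^s}\xi_j\big)=\exp\Big(A\sum_{\rm checks}b\,s_is_js_l+O(N\epsilon^2)\Big).$$

A violated check costs a factor $e^{-2A}$. So $s$ is within $O(\eta)$ of a uniform solution.

Given $s$, each connector tilts its own triple of terminals, at a cost of $O(\epsilon^2)$ in KL divergence. By Pinsker's inequality, $\tilde\mu(\tau\mid s)$ is within $O(\sqrt{N\epsilon^2})=O(\eta)$ of $Q^s$.

*The ideal model.* Draw a uniform solution $s$, terminals from $Q^s$, and each gadget's interior from $\nu$ given its terminals. Draw each $p$ and $q$ independently, with means $\tanh\beta(u_1+u_2)$ and $\tanh\beta(u_1-u_2)$. The scope of a gadget spin is its variable. The scope of $p$ or $q$ consists of the variables of $\tau_1$ and $\tau_2$. Properties 1 and 2 follow.

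Given the terminals, the interiors have the same law in both models. The connector spins are conditionally independent in both, with means differing by at most $2h$. Coupling them as they are queried adds error at most $Th$. This proves property 3.

For property 4, obtain $s$ by linear algebra. Sample each gadget approximately from $\nu$, which takes polynomial time for a zero-field ferromagnet (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). Flip all its spins, if necessary, so that the majority of its terminals equals $s_i$. By symmetry, Lemma 10 and Hoeffding's inequality, the error is $O(\eta/M)$ per gadget. ■

### C.3. Proof of Theorem 4

Let $z_0,\dots,z_\ell\in\mathbb F_2^{M_0}$, and let $w^*\ge1$ be the minimum weight in $z_0+\operatorname{span}(z_1,\dots,z_\ell)$. Introduce *original* variables $s_1,\dots,s_{M_0}$.

For each $j$, take a cubic expander on $L\ge M_0$ vertices. Subdivide a different edge for each $i\in\operatorname{supp}z_j$, and call the result $\Gamma_j$. Subdivision preserves expansion up to a constant. Thus, for an absolute constant $\Lambda$, every vertex set $A$ of $\Gamma_j$ satisfies

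$$\min(|A|,|A^c|)\le\Lambda|\partial A|,\tag{10}$$

where $\partial A$ is its edge boundary.

Put a new variable on each edge and a check on each vertex. The check contains the incident edge variables and, at the subdivision vertex for $i$, also $s_i$.

Let $Y=0$ with probability $1/2$, and otherwise let $Y$ be a uniform vertex of $\Gamma_0$. Thus $n\asymp L$. The check at vertex $Y$ has right-hand side $-1$, and all other checks have $+1$.

Since $\Gamma_j$ is connected, its checks can be satisfied exactly when $\prod_{i\in\operatorname{supp}z_j}s_i$ equals the product of their right-hand sides. As $w^*\ge1$, the system is solvable for every $Y$. Apply Lemma 11 with $\eta=1/L$ and $L$ large.

**A short vector gives an informative policy.** Suppose $w^*\le w$. The product of the original variables in a minimum-weight vector tells us whether $Y=0$. In the ideal model, majority votes recover all these variables with probability $0.99$ from $k=O(w\log(2w))$ tests. If $k\le T$, the error in the real model is at most $0.02$. Fano's inequality gives

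$$\mathbb I(\pi_{\mathsf{OPT}[k]};Y)\ge1/2.\tag{11}$$

**An informative policy must find a short vector.** For a set $V$ of variables, call a set of checks a *relation on $V$* if every variable occurring in an odd number of them lies in $V$. Let $U(V)$ be the set of vertices of $\Gamma_0$ that belong to some relation on $V$. It is computable by linear algebra.

**Lemma 12** *If $w^*>(1+\Lambda)|V|$, then $|U(V)|\le2\Lambda|V|$.*

**Proof** Let $A_j$ be the part of a relation in $\Gamma_j$. The boundaries $\partial A_j$ are disjoint subsets of $V$. Set $a_j=1$ if $A_j$ contains more than half of $\Gamma_j$, and $a_j=0$ otherwise.

By (10), rounding each $A_j$ to the full or empty set changes at most $\Lambda|V|$ checks in total. Each check contains at most one original variable. So $\sum_ja_jz_j$ has weight at most $(1+\Lambda)|V|$, which forces $a_0=0$.

Thus $A_0$ is a union of components of $\Gamma_0$ with the edges in $V$ removed, each containing at most half of the vertices. By (10), all such components together have at most $2\Lambda|V|$ vertices. ■

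Consider any policy of length at most $T$, possibly randomized. Let $V$ be the union of the scopes of its tests, and let $Q$ be its ideal transcript law under $Y=0$.

The restriction of a uniform solution to a fixed set $V$ is uniform subject to the relations on $V$. A transcript therefore has the same ideal probability under $y$ and under $0$ whenever $y\notin U(V)$. Hence

$$\mathrm{TV}(P^y_\pi,Q)\le\eta+Q\big(y\in U(V)\big).$$

Average over $y$, and apply $d^2\le2\,\mathrm{TV}$ and Lemma 6 with $\delta=1/n$. This gives

$$\mathbb I(\pi;Y)\lesssim\frac{\log n}{L}\big(1+\mathbb E_Q|U(V)|\big).\tag{12}$$

**Part (a).** Take $\ell=0$, and let $z_0$ be the all-ones vector of length $w=\lfloor2(1+\Lambda)r\rfloor+1$. Take $T=k=O(r\log r)$, so that (11) holds, and let $L\to\infty$. By Lemma 12 and (12), any $r$ tests carry information $O(r\log L/L)$.

Append an independent fair bit to the hypothesis. Add $L$ isolated decoy tests, each of which reveals this bit with probability $\zeta=L^{-3/4}$ and otherwise returns a blank.

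While only blanks have been seen, adding a decoy to a set of fewer than $r$ decoys gains at least $\zeta(1-\zeta)^r\log2$. For large $L$, this exceeds the information in any $r$ Ising tests. Information from the two independent parts is additive, so both greedy rules choose only decoys until the bit is revealed.

The bit is revealed within $\sqrt n$ tests with probability $O(n^{-1/4})$, independently of the hypothesis. The information gained is therefore $O(n^{-1/4}\log n)=o(1)$.

**Part (b).** Fix $c'\in(c,1)$. For inputs of size $S$, let $\Theta=2^{(\log S)^{c'}}$. Distinguishing $w^*\le w$ from $w^*>\Theta w$ is the gap nearest codeword problem, which is NP-hard under quasi-polynomial-time reductions (Arora et al., 1997). We may assume $w^*\ge1$ and $1\le w\le M_0/\Theta$, since the other cases are easy.

Build the instance with $T=\lfloor\Theta w/(2+2\Lambda)\rfloor$ and $L\asymp S^2$. Then $n\le m=\operatorname{poly}(S)$. With $k=O(w\log(2w))$, we have $k\,2^{(\log m)^c}\le T$ for large $S$.

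Run the assumed policy for at most $T$ tests against the sampler of Lemma 11, with $Y=0$. Accept if $|U(V)|>4\Lambda T$.

If $w^*>\Theta w$, then Lemma 12 and $|V|\le2T$ show that we never accept. If $w^*\le w$ and the construction succeeds, then (11) holds, so the policy gains at least $\alpha$. Since $T/L=O(1/S)$ and $|U(V)|=O(L)$, inequality (12) forces acceptance with probability $\Omega(1/\log n)$. The sampling error $1/L$ does not affect this bound.

Repeating the experiment solves the gap problem in randomized polynomial time. NP then has randomized quasi-polynomial-time algorithms. ■
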